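# Cost-Optimal Planning over Chain Causal Graphs with Invertible Operators and Domains of Size 5 Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Plan existence is known to be NP-hard for chain causal graphs and variables with five values. We ask how much hardness survives when all dead ends are removed. In the class $\mathbb{T}_n^k$, the causal graph is a chain of $n$ variables, each domain transition graph is a tree on at most $k$ values, and each operator has an inverse of the same cost. Every problem in this class is solvable. We show that deciding whether a plan of given cost exists is nevertheless PSPACE-complete, for $k\ge5$ if costs are written in binary and for $k\ge7$ if all costs are 1. For $k\ge37$ and every $\varepsilon>0$, it is NP-hard to approximate the optimal plan length within a factor $2^{n^{1-\varepsilon}}$. Conversely, the optimal cost is computable in polynomial time if $k\le3$, or if $k$ is fixed and each transition has a single operator.

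## 1. Introduction

A long line of research asks which structural restrictions make planning easy. Giménez and Jonsson (2009) showed that two strong restrictions do not suffice. They considered the class $\mathbb{C}_n^k$, in which the causal graph is a directed path and variables have at most $k$ values, and proved that plan existence is NP-hard for $k\ge5$. They concluded that tractability requires further restrictions.

Their reduction suggests one. It passes a message along the chain, and an irreversible variable at the source limits the length of that message. A plan that drops a bit is caught in a dead end. If every operator can be undone, this mechanism disappears, and so does the difficulty of finding some plan. However, tractable fragments are sought in large part because their *optimal* costs yield admissible heuristics. Do optimal costs become easy as well?

We show that they do not, even if each domain transition graph is an undirected tree. We call the resulting class $\mathbb{T}_n^k$. Its state spaces are connected and undirected, and each variable has only one simple route between two values. Yet optimal planning in $\mathbb{T}_n^5$, with costs in binary, is PSPACE-complete, and thus as hard as unrestricted planning.

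| $\mathbb{T}_n^k$ | Plan existence | Optimal, costs in binary | Optimal, unit costs |
|---|---|---|---|
| $k\le3$ | trivial | **P** | **P** |
| $k=4$ | trivial | ? | ? |
| $k\in\{5,6\}$ | trivial | **PSPACE-complete** | ? |
| $k\ge7$ | trivial | **PSPACE-complete** | **PSPACE-complete** |
| fixed $k$, one operator per transition | trivial | **P** | **P** |

Table 1: Complexity of $\mathbb{T}_n^k$. Results proved here are in boldface.

Table 1 summarizes the exact results. The last row bears on a remark of Giménez and Jonsson, who trace hardness to alternative operators for the same transition. In $\mathbb{T}_n^5$ this is exactly the boundary: the problem is polynomial without alternatives, and PSPACE-complete with at most one alternative operator and its inverse per variable. For $k\ge37$ we also rule out approximation within $2^{n^{1-\varepsilon}}$ for unit costs, unless P = NP. A factor $k^n$ is trivial, since there are at most $k^n$ states.

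Section 2 reviews earlier work and Section 3 sets up notation. Section 4 proves the inapproximability result, whose reduction is the simpler one. Section 5 proves the main result, Section 6 treats the tractable cases, and Section 7 discusses what remains. Appendix A handles unit costs.

## 2. Related Work

Domshlak and Dinitz (2001) introduced chain problems and showed that three values can force exponentially long plans. With two values, both planning (Brafman & Domshlak, 2003) and cost-optimal planning (Katz & Domshlak, 2008) are polynomial on chains. Giménez and Jonsson proved plan existence NP-hard, first for unbounded domains (2008) and then for five values (2009). Bäckström, Jonsson, and Ordyniak (2019) showed that cost-optimal planning is tractable on polytrees of bounded depth and domain size.

Williams and Nayak (1997) and Helmert (2006) exploited the fact that acyclicity and reversibility together make planning easy. Hoffmann (2011) proved that the heuristic $h^+$ has no local minima if the causal graph is acyclic and all transitions are invertible, and noted that plans can still be exponentially long.

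The closest work is that of Jonsson, Jonsson, and Lööw (2013, 2014). They proved plan existence PSPACE-complete for acyclic causal graphs. They also showed that with strongly connected domain transition graphs, plan existence is easy while bounded plan existence is hard. The contrast between the two questions is therefore theirs. Their results concern general acyclic graphs, and we know of no earlier hardness result for chains with invertible operators.

We take from Giménez and Jonsson (2009) the idea of treating a variable's history as a message. Lemma 3.2 is a special case of the familiar view that components exchange weighted languages (Fabre, Jezequel, Haslum, & Thiébaux, 2010). Section 4 simulates a one-way cellular automaton (Dyer, 1980), and the checks in Section 5 use edge matching as in tiling problems.

## 3. Notation

We write $[i..j]$ for $\{i,\dots,j\}$. For a word $z$, we write $|z|$ for its length, $|z|_x$ for the number of occurrences of $x$, and $\tilde z$ for its reversal. A *factor* is a contiguous subword. To *reduce* a word is to contract each run of equal letters to one letter.

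A planning problem consists of finite-domain variables, an initial state, a partial goal state, and operators $\langle\textit{pre};\textit{post}\rangle$ with costs. The cost of a plan is the sum of its operator costs. We number the variables against the direction of the chain, so $v_i$ depends on $v_{i+1}$.

**Definition 3.1.** A problem on $v_1,\dots,v_n$ belongs to $\mathbb{T}_n^k$ if it has the following form. The domain of $v_i$ is the vertex set of an undirected tree with between 2 and $k$ vertices. Each edge has a positive integer cost and, if $i<n$, a nonempty set of *labels*, which are values of $v_{i+1}$. An edge $\{x,y\}$ with label $l$ gives the two operators
$$\langle v_{i+1}=l,\,v_i=x;\ v_i=y\rangle,\qquad\langle v_{i+1}=l,\,v_i=y;\ v_i=x\rangle,$$
both with the cost of the edge. The edges of $v_n$ can be traversed unconditionally in both directions.

Apart from the costs, $\mathbb{T}_n^k$ is a subclass of $\mathbb{C}_n^k$. By induction from $v_n$ down to $v_1$, every state is reachable from every other.

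*Bounded-cost plan existence* asks whether some plan costs at most a number given in binary. A plan can be guessed one operator at a time, storing only the state and the cost so far. The problem is therefore in PSPACE, since NPSPACE = PSPACE (Savitch, 1970).

We describe variables as *layers*. A layer is a tree with edge costs, together with

- a start vertex (the initial value) and an optional end vertex (the goal value);
- a placement of *input letters* on vertices, not necessarily injective;
- for each edge, a nonempty set of *output letters* as labels.

A *chain* is a sequence of layers in which each output letter of a layer is an input letter of the next. It defines a planning problem: a label $x$ requires the next variable to be at the vertex where $x$ is placed. The labels of the last layer are ignored.

For a chain $U$ and a word $z$, let $U(z)$ be the least cost of a plan during which the first variable visits the vertices of the letters of $z$ in order. One visit may serve several consecutive letters. The optimal plan cost is $U(z)$ for the empty word $z$. For the empty chain we set $U(z)=0$.

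The *tour* of a layer $L$ on $z$ follows shortest paths from the start vertex through the letters of $z$, and then to the end vertex if there is one. Let $c_L(z)$ be its cost. An *output* is obtained by choosing one label for each maximal run of traversals of the same edge, and reducing the resulting word. Let $L[z]$ be the set of outputs.

**Lemma 3.2.** *For every layer $L$ followed by a chain $U$,*
$$(LU)(z)=c_L(z)+\min_{z'\in L[z]}U(z').$$

*Proof.* Take $z'\in L[z]$ and a plan attaining $U(z')$. Insert each move of the tour at the moment when its chosen label is visited. No operator of $U$ mentions the first variable, so the plan remains valid. This proves "$\le$".

Conversely, a walk between two vertices of a tree contains the path between them as a subsequence of its edges. In any plan counted by $(LU)(z)$, the moves of the first variable therefore contain the tour and cost at least $c_L(z)$. Select one such move for each run of the tour. The labels used by these moves reduce to some $z'\in L[z]$, and the second variable visits them in order. The operators of $U$ thus cost at least $U(z')$. □

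A *trace* of $L_1\cdots L_r$ on $z_0$ is a sequence of words with $z_i\in L_i[z_{i-1}]$. Its cost is $\sum_i c_{L_i}(z_{i-1})$. By Lemma 3.2, $U(z)$ is the least cost of a trace of $U$ on $z$.

Unless stated otherwise, the layers we construct have unit costs and a *root* that is both start and end vertex. In such a layer, the tour traverses an edge twice for each maximal factor of $z$ whose letters all lie below that edge.

## 4. $\mathbb{T}_n^{37}$ Is NP-hard to Approximate

We reduce from CNF-SAT. Let $F=C_1\wedge\dots\wedge C_m$ be a formula on $x_1,\dots,x_q$, and put $T=mq$ and $\ell=3T+3$.

### 4.1 Intuition

We cannot forbid a wrong choice, so we make it lengthen the message permanently. The message consists of *cells*. A comparison layer asks each pair of neighboring cells for a common successor. If they agree, one new cell appears between them, and otherwise two do. No later layer of the test can decrease the number of cells.

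These comparisons evaluate $F$ on many guessed assignments side by side. If $F$ is unsatisfiable, every evaluation leaves an extra cell. We then turn each cell into two new evaluations and repeat, so that the excess compounds.

### 4.2 Formal Proof

A cell is a triple $(p,\beta,d)\in\mathbb{Z}_3\times\{0,1,\bot\}\times\{0,1\}$, consisting of a *phase*, a *bit* and a *token*. It is *blank* if $\beta=\bot$ and $d=0$. Our letters are the 18 cells and two further letters $s$ and $t$.

An *initial row* has one cell for each of the $\ell$ positions $j\in[-T..2T+2]$. The phase at $j$ is $j\bmod3$. The bit is 0 or 1 if $j\in[1..q]$, and $\bot$ otherwise. The token is 1 exactly at the positions $iq+1$, $i\in[1..m]$. The bits form an assignment, and the token at $iq+1$ stands for $C_i$.

**Generating layers.** For each position $j$, the layer $G_j$ has a leaf at the root for $s$ and for each cell, with the edge labelled by that letter. It also has a path of length two from the root, with $t$ at its tip. The outer edge of this path is labelled $t$, and the inner edge by the cells allowed at position $j$. Thus $G_j$ has 22 vertices and replaces each $t$ by $x\,t\,x'$, where $x$ and $x'$ are allowed at $j$.

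**Comparison layers.** For $\tau\in[0..T]$, the layer $H_\tau$ has 18 paths of length two from the root, hence 37 vertices. Each cell is placed at the tip of its own path, and $s,t$ are placed at the root. Outer edges are labelled $s$. The inner edge of a cell $x$ has the label set $R_\tau(x)$, defined as follows.

Each $\tau\ge1$ is uniquely of the form $iq+1-j$ with $i\in[1..m]$ and $j\in[1..q]$. Let $S_\tau$ be the set of values of $x_j$ that satisfy $C_i$, and let $S_0=\emptyset$. For $x=(p,\beta,d)$, put $d_\tau(x)=0$ if $\beta\in S_\tau$, and $d_\tau(x)=d$ otherwise. With $*$ ranging over all values, let
$$R_\tau(x)=\{(p,\beta,*)\}\cup\{(p-1,*,d_\tau(x))\}\quad(\tau<T),\qquad R_T(x)=\{(0,\bot,d_T(x))\}.$$
If $\tau<T$ and $y$ has phase $p+1$, then
$$R_\tau(x)\cap R_\tau(y)=\{(p,\beta,d_\tau(y))\}.\tag{1}$$
Moreover, for every $\tau$, the label sets of any two blank cells share a blank cell.

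Finally, $H_*$ has the same tree and placement, with inner edges labelled $s$ and outer edges labelled $t$. A *segment* is the chain $G_{-T}\cdots G_{2T+2}\,H_0\cdots H_T\,H_*$.

**Lemma 4.1.** *Let $\mu\ge1$. Every trace of a segment on $(st)^\mu s$ ends in a word $(st)^{\mu'}s$. If $F$ is satisfiable, some trace has $\mu'=2\ell\mu+T+1$. Otherwise, every trace has $\mu'\ge(2\ell+2)\mu$.*

*Proof.* The generating layers replace each $t$ by $u\,t\,\tilde u'$, where $u,u'$ are arbitrary initial rows. No letters are contracted, since consecutive phases differ. This gives $2\mu$ rows, half of them reversed.

Let the cells in the input of $H_\tau$ be $c_1,\dots,c_\nu$. The input is reduced, so the tour returns to the root between consecutive cells. Every output is thus the reduction of a word
$$y_1\,s\,y_1'\ y_2\,s\,y_2'\cdots y_\nu\,s\,y_\nu',\qquad y_i,y_i'\in R_\tau(c_i).$$
Call the gap between $c_i$ and $c_{i+1}$ a *conflict* if $y_i'\ne y_{i+1}$. Every conflict-free choice gives an output. The output has $\nu+1$ cells, plus one per conflict. The layer $H_*$ turns a word with $\nu$ cells into $(st)^\nu s$. Hence $\mu'=2\ell\mu+T+1+\chi$, where $\chi$ is the total number of conflicts.

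Follow each row for as long as none of its inner gaps is a conflict. Its *descendant* after a layer is the interval of cells produced by those gaps. Descendants of different rows are disjoint. Give the cell produced between positions $j$ and $j+1$ the position $j$. By (1), which does not depend on the orientation of the row, the descendant entering $H_\tau$ has these properties:

- Its positions are $[-T..2T+2-\tau]$, with the original phases and bits.
- The token of $C_i$, unless already removed, is at position $iq+1-\tau$. There are no other tokens.
- Its two end cells are blank.

For $\tau=iq+1-j$ with $j\in[1..q]$, only the token of $C_i$ can be on a bit other than $\bot$, and that bit is the value of $x_j$. So the token of $C_i$ is removed by one of $d_1,\dots,d_T$ exactly if the row's assignment satisfies $C_i$.

Suppose $F$ is unsatisfiable. If a row has no inner conflict before $H_T$, its descendant contains a cell with $d_T=1$, while its end cells have $d_T=0$. It then has an inner conflict in $H_T$. Each row thus has a conflict of its own, and $\chi\ge2\mu$.

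Suppose $F$ is satisfiable. Write a satisfying assignment in every row, and for $\tau<T$ use (1) at the inner gaps. Inductively, all cells outside the descendants are blank. Every other gap then lies between two blanks, and we choose a common blank label there. We also choose blanks at both ends of the word. In $H_T$, all cells have the label $(0,\bot,0)$. Hence $\chi=0$. □

**Theorem 4.2.** *For every $k\ge37$ and $\varepsilon>0$, it is NP-hard to approximate the optimal plan length of unit-cost problems in $\mathbb{T}_n^k$ within a factor $2^{n^{1-\varepsilon}}$.*

*Proof.* We may assume $\varepsilon<1$. The first layer is a path of three edges, labelled $s,t,s$, from its start vertex to its end vertex. It is followed by $r=\ell^{\lceil4/\varepsilon\rceil}$ segments. The construction is polynomial, and $r\le n\le2\ell r$.

If $F$ is satisfiable, Lemma 4.1 gives a trace with $\mu'+1\le2\ell(\mu+1)$ in every segment. Its final value of $\mu$ is at most $2(2\ell)^r$. Words within a segment have length at most $2\mu'+1$, and a tour makes at most four moves per input letter. The optimal length is therefore at most $20n(2\ell)^r$.

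If $F$ is unsatisfiable, the last layer receives at least $(2\ell+2)^r$ cells and makes four moves for each. Since $\ell^2\le n^{\varepsilon/2}$, the ratio of the two bounds is
$$\frac{(1+1/\ell)^r}{5n}\ \ge\ \frac{2^{r/\ell}}{5n}\ \ge\ \frac{2^{n^{1-\varepsilon/2}/2}}{5n}.$$
This exceeds $2^{n^{1-\varepsilon}}$ for all sufficiently large formulas. □

## 5. $\mathbb{T}_n^5$ Is PSPACE-complete

We use the theorem of Kozen (1977): given deterministic finite automata over a common alphabet, it is PSPACE-complete to decide whether some word is accepted by all of them. We first translate this problem into string rewriting, and then simulate the rewriting by a chain.

### 5.1 Intuition

The rewriting process builds an exponentially long string, guesses a word on it, and checks one automaton at a time. It has polynomially many symbols, whereas a tree on five vertices has only four edges. We therefore write symbols in unary, as zigzags between letters $a$ and $b$ separated by a letter $s$.

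Each zigzag acts as a countdown. In every round, the zigzags that have run out are marked with the fourth letter $t$ and rewritten. Then all zigzags are shortened.

A plan could save moves by skipping a mark or shortening too much. We prevent this with costs that outweigh everything later in the chain. These costs could also bias the guesses, so each guess is followed by a layer that cancels the bias exactly. What remains is a constant minus four times the number of successful local checks.

### 5.2 Formal Proof

**Definition 5.1.** An *ordered system* has symbols $[0..M]$, a start string $w_0$, and a number $K\le M$. Each symbol $j<K$ has one rule, of one of the following types, where $g,h\in[j+1..M]$:

- (a) $j\to g$;
- (b) $j\to g\,h\,g$;
- (c) $j\to g\mid h$, with $g<h$;
- (d) $j$ is erased.

A *derivation* is a sequence $w_0,\dots,w_K$, where step $j$ obtains $w_{j+1}$ by rewriting all occurrences of $j$ in $w_j$. In type (c), each occurrence independently becomes $g$ or $h$. A *match* in step $j$ is a pair of adjacent occurrences of $j$ in $w_j$. The *score* of a derivation is its total number of matches.

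The system is *$N$-proper* if, in every derivation, all strings have length in $[1..N]$ and matches occur only in steps of type (d).

**Lemma 5.2.** *Given deterministic finite automata, one can compute in polynomial time numbers $N,S$ in binary and an $N$-proper ordered system whose maximum score is $S$ if the automata accept a common word, and less than $S$ otherwise.*

*Proof.* We build the system in stages. Each stage passes to a fresh alphabet, numbered above all earlier symbols, and we identify fresh copies of symbols with their originals. We will ensure that the input of a stage never has two equal neighbors.

A *substitution stage* treats each symbol $x$ in one of two ways. Either $x$ becomes any member of a nonempty set $V_x$, or it becomes $y\,z_x\,y'$, with $z_x$ fixed and $y,y'\in V_x$ chosen independently. To implement this, use the rule $x\to o_1$ or $x\to o_1z_xo_1$, followed by
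$$o_1\to o_2\mid y_1,\quad o_2\to o_3\mid y_2,\quad\dots,\quad o_r\to y_r.$$
Here $V_x=\{y_1,\dots,y_r\}$, and the $o_i$ are private to $x$ and numbered between the old and the fresh symbols. Since the input has no equal neighbors, these steps have no matches.

A *check stage* is given by a set $E$ of unordered pairs of symbols. Introduce a symbol called a *face* for each pair in $E$, and a private face for each symbol $x$. Substitute $f\,x\,f'$ for $x$, where each of $f,f'$ is the private face of $x$ or the face of a pair containing $x$. Then erase all faces by rules of type (d), numbering them before the copies of the original symbols.

The check stage returns its input. The only possible matches are between the two faces separating neighbors $x$ and $y$, and these can be equal exactly if $\{x,y\}\in E$. On an input of length $\nu$, the stage therefore scores at most $\nu-1$. It can score $\nu-1$ exactly if all adjacent pairs belong to $E$, in which case we say the input *passes*.

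Between stages, strings have the form $\vdash w\dashv$, and every stage copies the two end markers. Each symbol of $w$ has a phase in $\mathbb{Z}_6$. In all derivations the phases will alternate in parity, so neighbors differ as required. Initially, $w$ is one symbol of phase 0.

*Growth.* Replace each symbol of phase $i$ by $y\,(i,0)\,y'$, with $y,y'\in\{(i,-1),(i,+1)\}$. The symbol $(i,e)$ has phase $3i+e$, so parities alternate whatever the choices. Check the pairs
$$\{(i,0),(i,\pm1)\},\quad\{(i,+1),(i+1,-1)\},\quad\{\vdash,(i,-1)\},\quad\{(i,+1),\dashv\}.$$
Then rename each symbol of $w$ to its phase. Suppose the old phases increase by one from left to right. Then the only choice that passes is $y=(i,-1)$ and $y'=(i,+1)$ throughout, and the new phases again increase by one.

Repeat this until $w$ has length $3^\theta$, the least power of three that is at least the product of the automata's numbers of states. Add a padding letter on which every state loops. The automata accept a common word if and only if they now accept one of length exactly $3^\theta$.

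*Verification.* Replace each phase $i$ by $(i,\gamma)$, for an arbitrary input letter $\gamma$. Then do the following for each automaton, with initial state $p_0$ and transition function $\delta$. Replace $(i,\gamma)$ by $(i,\gamma,p)$, for an arbitrary state $p$. Check the pairs

- $\{\vdash,(i,\gamma,p_0)\}$;
- $\{(i,\gamma,p),\,(i+1,\gamma',\delta(p,\gamma))\}$;
- $\{(i,\gamma,p),\dashv\}$ with $\delta(p,\gamma)$ accepting.

Finally, forget $p$. When phases increase by one, they identify the left member of each pair. The check can then be passed exactly if the automaton accepts the guessed word.

There are polynomially many stages and symbols, and the lengths between stages do not depend on any choice. Take $N=3(3^\theta+2)$, and let $S$ be the sum of $\nu-1$ over all check stages. The score $S$ is attainable exactly if all checks can be passed, that is, if a common word exists. □

We now simulate ordered systems with the letters $a,b,s,t$. Let $Z_i=a(ba)^i$. A string $w=x_1\cdots x_\nu$ with all symbols at least $j$ has the *code*
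$$\langle w\rangle_j=s\,Z_{x_1-j}\,s\cdots s\,Z_{x_\nu-j}\,s.$$
A function of $w$ is *affine* if it has the form $2\lambda+2\sum_x\lambda_x|w|_x$ with integer coefficients. For instance, twice the number of occurrences of any letter in $\langle w\rangle_j$ is affine.

We use two kinds of trees on five vertices. Each edge is named after the letter at its lower end, and by default it is labelled with that letter.

- A *star* has the leaves $a,b,s,t$. With unit costs, its tour on a reduced word $z$ costs $2|z|$.
- The *fork* $Y_y$, for $y\in\{a,b,s\}$, has $a,b,s$ as children of the root and $t$ as a child of $y$. It replaces each maximal factor over $\{y,t\}$ that contains $t$ by $yty$, and changes nothing else. With unit costs, if no $t$ is adjacent to $y$, its tour costs $2|z|+2|z|_t$.

For a positive integer $W$, define two gadgets of two layers each.

**Mark$(W)$.** The first layer is a star whose edge $a$ has labels $\{a,t\}$. The second is $Y_s$, with cost $W$ on $a$ and cost $2W$ on $s$ and $t$. On a code, the *intended* trace changes to $t$ exactly those $a$ that have two neighbors $s$.

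**Trim$(W)$.** The first layer is a star whose edge $a$ has labels $\{a,s\}$. The second is a star with cost $W$ on $a$, cost $2W$ on $s$, and the labels $a$ and $b$ exchanged. On a code, the *intended* trace changes to $s$ exactly those $a$ that have a neighbor $s$.

**Lemma 5.3.** *Run either gadget on $\langle w\rangle_j$, assuming for Trim that $j$ does not occur in $w$. The cost of the intended trace is affine in $w$, and every other trace costs at least $2W$ more. The intended output of Trim is $\langle w\rangle_{j+1}$. That of Mark is $\langle w\rangle_j$ with the factor $a(sa)^{r-1}$ of each maximal run $j^r$ replaced by a single $t$.*

*Proof.* The cost of the first layer does not depend on any choice. Let $z'$ be its output. The neighbors of an $a$ are $s$ or $b$ and never change, so the effects of changing different occurrences of $a$ add up. Consider an occurrence with $d$ neighbors $s$.

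In Mark, the second layer costs
$$2\bigl(W|z'|_a+|z'|_b+2W|z'|_t+2W\rho\bigr),$$
where $\rho$ is the number of maximal factors over $\{s,t\}$. Changing the occurrence adds $1-d$ to $\rho$, and hence adds $2W(3-2d)$ to the cost. This is $-2W$ if $d=2$, and at least $2W$ otherwise.

In Trim we have $d\le1$. Changing the occurrence removes one $a$ and, after reduction, adds $1-d$ letters $s$. The cost changes by $2W(1-2d)$, which is $-2W$ if $d=1$ and $2W$ if $d=0$.

The cost without changes is affine. The intended trace saves $2W|w|_j$ in Mark and $4W|w|$ in Trim, so its cost is affine too. The output of Mark follows from the description of $Y_s$. Trim turns $Z_i$ into $b(ab)^{i-1}$ and then into $Z_{i-1}$. □

If $w$ occurs as $w_j$ in a derivation, let $\sigma_j(w)$ be the largest number of matches obtainable from $w$ in steps $j,\dots,K-1$.

**Lemma 5.4.** *Given an $N$-proper ordered system, one can compute chains $U_j$ of stars and forks and affine functions $A_j$, for $j\in[0..K]$, in time polynomial in $M$ and $\log N$, such that*
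$$U_j(\langle w\rangle_j)=A_j(w)-4\sigma_j(w)$$
*whenever $w$ occurs as $w_j$ in a derivation.*

*Proof.* Let $U_K$ be empty and $A_K=0$. For $j<K$ we construct
$$U_j=\mathrm{Mark}(W)\ \mathrm{Rewrite}_j\ \mathrm{Trim}(W')\ U_{j+1}$$
from right to left.

*Trimming.* Let $W'\ge1$ bound $A_{j+1}$ on all strings of length at most $N$. Let $w'$ occur as $w_{j+1}$. Continuing from the intended output of Trim costs at most $W'$, whereas deviating costs at least $2W'$ more within Trim. The intended trace is thus optimal, and
$$(\mathrm{Trim}(W')\,U_{j+1})(\langle w'\rangle_j)=A'(w')-4\sigma_{j+1}(w')\tag{2}$$
for an affine function $A'$.

*Rewriting.* Let $w$ occur as $w_j$, let $m(w)$ be its number of matches in step $j$, and let $\hat z$ be the intended output of Mark on $\langle w\rangle_j$. We construct $\mathrm{Rewrite}_j$ so that its outputs on $\hat z$ are exactly the codes $\langle w'\rangle_j$ of the successors $w'$ of $w$. Moreover, for a single affine function $A''$, every trace ending in $\langle w'\rangle_j$ will satisfy
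$$\text{cost}+A'(w')=A''(w)-4m(w).\tag{3}$$

In type (d), use a star whose edge $t$ is labelled $s$. It outputs the required code. Its cost is $2|\hat z|=2|\langle w\rangle_j|-4m(w)$, and $A'(w')$ is affine in $w$. This gives (3).

In the other types $m(w)=0$, so $\hat z$ has one $t$ for each $j$. Let $u=u_1\cdots u_r$ be a word over $\{a,b,s\}$ with $su$ reduced. The forks $Y_{u_1}\cdots Y_{u_r}$ replace each $t$ by $u\,t\,\tilde u$, because the current neighbors of $t$ always differ from the letter being added. The cost of each fork is affine in $w$.

In types (a) and (b), the required replacement is $Z_{g-j}$ or $Z_{g-j}\,s\,Z_{h-j}\,s\,Z_{g-j}$. This is a reduced palindrome $u\,c\,\tilde u$, where $c$ is a letter. Use the forks for $u$ and then a star whose edge $t$ is labelled $c$. All costs and $A'(w')$ are affine in $w$, so (3) holds.

In type (c), write $Z_{g-j}=u\,c\,\tilde u$ and $Z_{h-j}=u\,u'\,c'\,\tilde u'\,\tilde u$, where $u'$ begins with $c$. Use, in this order:

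1. the forks for $u$;
2. a star whose edge $t$ has labels $\{t,c\}$;
3. a *balancing* star, with cost $\alpha$ on $t$ and cost $\beta$ on $c$;
4. the forks for $u'$;
5. a star whose edge $t$ is labelled $c'$.

An occurrence becomes $g$ if it takes the label $c$ in item 2, and $h$ otherwise. Suppose $\nu$ occurrences become $h$. All letter counts in the trace, and all symbol counts of $w'$, are fixed integer linear combinations of $1$, $\nu$ and the symbol counts of $w$. The left side of (3) is therefore an affine function of $w$ plus
$$2(\kappa+\alpha-\beta)\,\nu,$$
where $\kappa$ is a computable integer independent of $w$, $\alpha$ and $\beta$. Taking $\alpha=1+\max(0,-\kappa)$ and $\beta=1+\max(0,\kappa)$ gives (3).

*Marking.* By (2) and (3), the least cost of continuing from $\hat z$ is
$$A''(w)-4m(w)-4\max_{w'}\sigma_{j+1}(w')=A''(w)-4\sigma_j(w).$$
Let $W\ge1$ bound $A''$ on all strings of length at most $N$. By Lemma 5.3, the intended trace of Mark is optimal. Adding its cost to $A''$ defines $A_j$.

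Each round adds $O(M)$ layers. The bounds $W'$ and $W$ can be taken to be $1+2(N+1)$ times the largest absolute coefficient of the function they bound. Each round therefore multiplies a bound on all coefficients and costs by a polynomial in $M$ and $N$. All numbers have polynomially many bits. □

**Theorem 5.5.** *For every $k\ge5$, bounded-cost plan existence for $\mathbb{T}_n^k$ with costs in binary is PSPACE-complete. This holds even if each variable has at most one edge with two labels and all other edges have one.*

*Proof.* Membership was shown in Section 3. For hardness, apply Lemmas 5.2 and 5.4. The word $z=\langle w_0\rangle_0$ has polynomial length. Precede $U_0$ by $|z|$ stars, where the $i$-th starts at the leaf of the $i$-th letter of $z$ from the right and ends at the root. This star prepends that letter to its input, at cost $2i-1$. The optimal cost of the whole problem is thus
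$$|z|^2+A_0(w_0)-4\sigma_0(w_0).$$
It is at most $|z|^2+A_0(w_0)-4S$ exactly if the automata accept a common word. Every layer has five vertices and satisfies the restriction on labels. □

### 5.3 Example

Take the string $0\,2$ and the rule $0\to3$. Since $Z_3=aba\cdot b\cdot aba$, the intended trace of round 0 is as follows.

| After | Word |
|---|---|
| start | $s\ a\ s\ ababa\ s=\langle0\,2\rangle_0$ |
| Mark | $s\ t\ s\ ababa\ s$ |
| $Y_aY_bY_a$ | $s\ aba\,t\,aba\ s\ ababa\ s$ |
| star with $t$ labelled $b$ | $s\ abababa\ s\ ababa\ s=\langle3\,2\rangle_0$ |
| Trim | $s\ ababa\ s\ aba\ s=\langle3\,2\rangle_1$ |

A plan that skipped the mark would hand a shorter word to the later layers. The saving $2W$ for marking exceeds anything it could gain there.

## 6. Two Tractable Subclasses

Theorem 5.5 uses five values and at most one extra label per variable. We show that hardness is lost with three values, and also without extra labels. In this section the letters are simply the values of the variables.

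**Proposition 6.1.** *The optimal cost of a problem in $\mathbb{T}_n^3$ is computable in polynomial time.*

*Proof.* Each tree has at most two edges. Call the reduced edge sequence of a tour its *pattern*. A pattern is determined by its length and first edge, and it determines the set of outputs.

In a tree with two edges, each run of one edge includes its own visit to the leaf of that edge. A tour is at a leaf only at its start, at its end, or at an input letter. An input of length $\nu$ therefore gives a pattern of length at most $\nu+2$. So the pattern of $v_i$ has length at most $2i$ in every trace, which leaves $O(n)$ patterns per variable.

For patterns $\pi$ of $v_i$ and $\pi'$ of $v_{i+1}$, dynamic programming finds the cheapest tour with pattern $\pi'$ over all choices of labels for $\pi$. Its state consists of the number of entries of $\pi$ served, the current value of $v_{i+1}$, and the pattern so far. By Lemma 3.2, the optimal cost is then given by a shortest path through the patterns of $v_1,\dots,v_n$. □

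**Proposition 6.2.** *For fixed $k$, the optimal cost of a problem in $\mathbb{T}_n^k$ with one label per edge is computable in polynomial time.*

*Proof.* There is a single trace, but its words may be exponentially long. For disjoint sets of letters $X$ and $Y$, let $\mathrm{alt}_{X,Y}(z)$ be the number of switches between $X$ and $Y$ after all other letters of $z$ are deleted. The *summary* of $z$ consists of these at most $3^k$ numbers, the order of the first occurrences of its letters, and the order of their last occurrences. We compute the summaries layer by layer.

Let $z^+$ be the input $z$ with the start vertex prepended and the end vertex, if any, appended. Its summary follows from that of $z$. The tour traverses an edge $\mathrm{alt}_{X,Y}(z^+)$ times, where $X,Y$ are the two sides of the edge. This gives the cost of the layer. The first occurrences in $z^+$ determine the order in which edges are first traversed, and hence the order of first occurrences in the output. The same holds for last occurrences.

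Now let $X,Y$ be disjoint sets of labels. Color an edge red if its label is in $X$, and blue if it is in $Y$. For each component $Q$ left after deleting the colored edges, let $X_Q$ and $Y_Q$ be the vertices in the branches attached to $Q$ by red and by blue edges, respectively. Each switch of color along the tour is a passage through exactly one $Q$, between $X_Q$ and $Y_Q$. A shortest path meets such a branch only if one of its endpoints lies in it. Hence the output $z'$ satisfies
$$\mathrm{alt}_{X,Y}(z')=\sum_Q\mathrm{alt}_{X_Q,Y_Q}(z^+).$$
All counts have $O(n\log k)$ bits, so the computation is polynomial. □

## 7. Discussion

Invertible operators make plan existence trivial on chains, but they leave optimal planning PSPACE-complete. The difficulty does not come from choosing routes, since every domain transition graph is a tree. It comes from choosing between two preconditions for the same move.

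Theorem 4.2 also limits heuristics. Unless P = NP, no polynomial-time admissible heuristic is guaranteed to be within $2^{n^{1-\varepsilon}}$ of the true distance on unit-cost problems in $\mathbb{T}_n^{37}$. These are problems with no dead ends and, by Hoffmann's (2011) theorem, no local minima under $h^+$.

With costs in binary, only $k=4$ remains open for $\mathbb{T}_n^k$. Our simulation needs three letters for the code and a fourth for the mark, so it does not carry over to trees with three edges. With unit costs, the cases $k\in\{4,5,6\}$ remain open. We have not tried to minimize the constant 37.

## Appendix A. $\mathbb{T}_n^7$ Is PSPACE-complete for Unit Costs

### A.1 Intuition

To charge a large amount for a letter, we expand each occurrence into a long zigzag with a fifth letter $e$, and then contract the zigzag again. This simulates weighted stars. The only other weighted layer is the fork in Mark, and we replace it by layers whose only weights lie in a star.

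### A.2 Formal Proof

**Lemma A.1.** *Given a star with costs in binary, one can compute in polynomial time an integer $\eta\ge0$ and a unit-cost chain of layers with at most seven vertices such that the following holds. On every reduced word $z$ over $\{a,b,s,t\}$, the chain has the same outputs as the star, and every trace costs exactly $2\eta|z|$ more.*

*Proof.* For a letter $x$ and $i\ge0$, consider the following $i+2$ layers.

1. Take a star and subdivide the edge $x$, labelling the inner part $x$ and the outer part $e$. This layer replaces $x$ by $xex$, at cost $2|z|+2|z|_x$.
2. Take $i$ copies of a star with an additional path of length two from the root. The letter $e$ is at its tip, the inner edge is labelled $e$, and the outer edge is labelled $x$. Such a layer has seven vertices. It turns each $x(ex)^r$ into $x(ex)^{2r}$, at cost $2|z|+6r|z|_x$.
3. Take a star with $e$ placed on the leaf $x$. It outputs $z$, at cost $2|z|$.

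Together these layers copy $z$ at cost
$$2(i+2)|z|+2d_i|z|_x,\qquad d_i=3\cdot2^i-2.$$
Since $d_0=1$ and $d_{i+1}\le4d_i$, the greedy algorithm writes $c-1$ as a sum of $O(\log c)$ numbers $d_i$, for any cost $c$. Concatenate the corresponding chains for the four edges, and finish with the given star with unit costs. □

**Theorem A.2.** *For every $k\ge7$, deciding whether a unit-cost problem in $\mathbb{T}_n^k$ has a plan of length at most a number given in binary is PSPACE-complete.*

*Proof.* We modify the chains of Lemma 5.4.

Apply Lemma A.1 to each balancing star. The length of its input does not depend on the choices made just before it, so the added cost is affine in $w$ and (3) still holds.

Apply it also to the second star of Trim. The intended input of that star is a shortest possible one, so deviations still cost at least $2W'$ more. The intended cost remains affine.

In Mark, keep the first star and replace the weighted fork by three parts:

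1. A tree on six vertices. Its root has the leaves $s,t$ and one more child, which has the leaves $a,b$. The edge to that child is labelled $a$, and each leaf edge is labelled by its letter.
2. The chain of Lemma A.1 for a star with cost $2W$ on $a$ and cost $W$ on $t$.
3. The fork $Y_s$ with unit costs.

Let $z'$ be the output of the first star on a code. Part 1 inserts an $a$ between each adjacent pair of letters $t$ and $b$, and changes nothing else. Its cost is $2|z'|$ plus the number of adjacent pairs with one letter in $\{s,t\}$ and the other in $\{a,b\}$.

Consider changing to $t$ an $a$ with $d$ neighbors $s$. This adds $2-2d$ to the cost of part 1. In the output of part 1, it adds one $t$ and $1-d$ letters $a$. The cost of parts 1 and 2 thus changes by
$$(2-2d)+2W(3-2d)+2\eta(2-d).$$
This is at most $-2W$ if $d=2$, and at least $2W$ otherwise. As before, the changes add up.

On the intended word, part 3 has affine cost and produces $\hat z$. Choose $W$ to bound the sum of this cost and $A''$ on strings of length at most $N$. The intended trace is then optimal, and its cost is affine.

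The identity of Lemma 5.4 therefore holds for the modified chains. Each $\eta$ is at most quadratic in the bit length of the costs it replaces, so the numbers still have polynomially many bits and the chains have polynomially many layers. The proof of Theorem 5.5 now applies. □
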